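# The number of linear solves needed to determine the inertia of a primal–dual matrix

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether the inertia of a primal–dual matrix can be recovered from a linear solver. The Hessian is accessed only through exact solutions of linear systems that contain it, with arbitrary and adaptively chosen modifications, borders, and right-hand sides. For problems with $m$ degrees of freedom and no bound on the condition number, we prove that a randomized algorithm with success probability $2/3$ needs $m$ solves in the worst case, as many as it takes to read the entire reduced Hessian. Distinguishing a strict minimizer from a saddle point needs at least $m/2$ solves. When the condition number is at most $\kappa$, we prove lower bounds of order $\min\{m,\log\kappa/\log\log\kappa\}$ for the inertia and $\min\{m,\epsilon^{-1}\log\kappa\}$ for the log-determinant to accuracy $\epsilon$.

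**Keywords** Constrained optimization · Nonconvex programming · Inertia-free methods · Oracle complexity · Randomized algorithms

**Mathematics Subject Classification** 65F40 · 65K05 · 68Q17 · 90C26 · 90C60

## 1 Introduction

This paper is concerned with what a Newton method can learn about a nonconvex problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t. } c(x)=0, \tag{1.1}$$

where $c:\mathbb R^n\to\mathbb R^t$ and $m\triangleq n-t\ge1$. Such a method solves linear systems with the primal–dual matrix

$$\begin{bmatrix} W& A^T\\ A&0\end{bmatrix}, \tag{1.2}$$

in which $W$ is the Hessian of the Lagrangian and $A$ is the constraint Jacobian. The inertia of (1.2) tells whether the local quadratic model is strictly convex, and whether a nondegenerate stationary point is a minimizer.

A symmetric indefinite factorization reveals the inertia, but most other linear solvers do not. Byrd, Curtis, and Nocedal [4] showed that convergence to first-order points can be guaranteed without it. Their work starts from the premise that the inertia is hard to obtain when one can only solve systems. Yet a solver can be called repeatedly, with random right-hand sides and with any modifications of $W$ and $A$. It is conceivable that a few well-chosen calls would always recover the missing information.

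We prove that they cannot. In the worst case over all Hessians, no randomized algorithm that uses fewer than $m$ solves has any advantage in guessing even the sign of the determinant of (1.2). Since $m$ solves suffice to read the reduced Hessian, this bound is exact. Deciding only whether the inertia is that of a minimizer, with error probability $\delta<1/2$, requires $m(1-2\delta)/(1-\delta)$ solves. Both results follow from the construction of a random matrix on which each solve, however chosen, discloses the sign of at most one pivot, up to an arbitrarily small error.

These random matrices are very ill-conditioned, and for the definiteness test this is unavoidable. A second argument gives explicit bounds for the inertia and the determinant in terms of the condition number. It shows, for example, that order $m$ solves are needed to compute the determinant to a relative accuracy of order $1/m$, even when all eigenvalues lie in $[1,2]$.

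Section 2 defines the model and discusses earlier work. In Sect. 3 we determine what one solve reveals, and in Sect. 4 we prove the main theorem. Bounded condition numbers are treated in Sect. 5, and Sect. 6 contains final remarks.

## 2 An outline of the problem

Throughout, $A$ is a known matrix of full row rank and the symmetric matrix $W$ is unknown. The algorithm has the following access to $W$, and no other.

**Solve Oracle.** A query of *cost* $k\ge1$ specifies a vector $b$ and real matrices $M_0,U_j,V_j$ that define a square matrix, of any order,

$$M(W)=M_0+\sum_{j=1}^k U_jWV_j. \tag{2.1}$$

If $M(W)$ is singular, the oracle says so. Otherwise it returns $z=M(W)^{-1}b$, together with the vectors $x_j=V_jz$ and $y_j=Wx_j$. We call the $x_j$ *probes*.

An algorithm with *budget* $q$ chooses its queries and its output as Borel functions of the earlier responses and of a random seed. The total cost is at most $q$ on every run, and all other computation is free. The list of responses is the *transcript* $\tau$. When we count solves, we count total cost.

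A solve with

$$\begin{bmatrix} W+E& B^T\\ B&-C\end{bmatrix}$$

has cost one for any $E$, $B$, and $C$. So does a product $Wx$. A complex shift has cost two. Thus, on a quadratic program with Hessian $W$, the model covers function and gradient evaluations, Krylov iterations, and solves with any additive Hessian modification chosen by the algorithm.

Let the columns of $Z$ be an orthonormal basis of the null space of $A$, and let $H=Z^TWZ$ be the reduced Hessian. The inertia of (1.2) is that of $H$ plus $t$ positive and $t$ negative eigenvalues [11]. Hence the $m$ products that form $WZ$ determine it. Conversely, every symmetric $H$ arises from

$$W=ZHZ^T+(I-ZZ^T), \tag{2.2}$$

and a query on this $W$ can be simulated by a query on $H$ of the same cost. In proving lower bounds we therefore apply the oracle directly to $H$.

Line search methods such as [20] choose Hessian modifications with the help of a factorization. The methods in [4,6,7,17] test curvature along computed directions instead. These papers show how to proceed without the inertia, but do not ask whether it could be recovered. For deterministic algorithms the answer is elementary, since one may add $\pm vv^T$ to $H$ for a vector $v$ orthogonal to all probes. This argument fails for randomized algorithms. Indeed, randomized shift-and-invert iterations approximate an extreme eigenvalue with a polylogarithmic number of solves [10].

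The closest lower bounds concern matrix–vector products; see [3,5,8,14,16,19]. In particular, Braverman et al. [3] show that order $m$ products are needed to approximate the smallest eigenvalue of a Wishart matrix. We borrow their idea of studying the unexplored Schur complement. Their instances, however, are easy for shift-and-invert methods. Moreover, the conditioning arguments in [3,16] and the reductions to block Krylov methods in [5,8] rely on each probe being chosen before the matrix is consulted. In a solve, the probe depends on every entry of the unknown matrix. We know of no earlier randomized lower bound for the inertia under the oracle (2.1).

*Notation.* The space of real symmetric matrices of order $m$ is $\mathbb S^m$, and $e_1,\dots,e_m$ are the coordinate vectors. The probes and their images are collected as the columns of $X$ and $Y$. Densities on an affine space are taken with respect to its Lebesgue measure.

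## 3 The information in a linear solve

Suppose that $H$ is random with density $\pi$. If we choose $x$ and observe $y=Hx$, then the conditional density of $H$ is proportional to $\pi$ on the affine space $\{H:Hx=y\}$. After a solve this is no longer true. Our first result shows that the correction is a polynomial factor, analogous to the determinant in the Kac–Rice formula [1].

**Lemma 1** *Let $H$ have density $\pi$ on $\mathbb S^m$, and let $\tau$ be the transcript of any fixed number of initial queries of a deterministic algorithm with budget $q$. For almost every $\tau$, the conditional law of $H$ has a density proportional to $\pi|P|$ on*

$$\mathcal A_\tau\triangleq\{H\in\mathbb S^m: HX=Y\},$$

*where $P$ is a polynomial of degree at most $qm$ that depends on $\tau$. Almost every matrix in $\mathcal A_\tau$ produces the transcript $\tau$.*

*Proof* By induction, it suffices to consider a density on an affine space $\mathcal A$ and one fixed query of cost $k$, and to show that the response contributes a factor of degree at most $km$. If $\det M$ vanishes identically on $\mathcal A$, the response carries no information. Otherwise $M(H)$ is almost surely nonsingular.

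Append the unknowns $y_j$ and write the system as

$$M_0z+\sum_jU_jy_j=b,\qquad HV_jz-y_j=0\quad(j=1,\dots,k).$$

We keep the symbols $M$ and $z$ for the enlarged matrix and solution. A nonempty level set of the rational map $H\mapsto z(H)$ is the affine space $\{H\in\mathcal A:HX=Y\}$, less its null subset on which $\det M=0$. The derivative of this map is

$$-M(H)^{-1}\Gamma_z,\qquad \Gamma_z(E)\triangleq(0,Ex_1,\dots,Ex_k),$$

where $E$ ranges over the directions of $\mathcal A$. Note that $\Gamma_z$ is constant on each level set.

Let $r\le km$ be the largest rank of the derivative, which is attained almost everywhere. If $r=0$, the response is constant. Otherwise the image of $z(\cdot)$ is a semialgebraic set of dimension $r$, and so is a smooth $r$-manifold outside a semialgebraic subset of lower dimension [2]. The preimage of that subset is null, since otherwise it would contain an open set on which the derivative has rank $r$.

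Fix a smooth point $z$ of the image with $\operatorname{rank}\Gamma_z=r$. Let $Q_1$ and $Q_2$ be orthonormal bases of the tangent space at $z$ and of the range of $\Gamma_z$, respectively. For every $H$ in the level set, $M(H)$ maps the first space onto the second. The product of the nonzero singular values of the derivative is therefore $\gamma(z)/|P(H)|$, where $\gamma(z)>0$ and

$$P(H)=\det\big(Q_2^TM(H)Q_1\big).$$

By the coarea formula [9], the conditional density on a level set is proportional to the original density divided by this product. Since $\deg P\le r$, the result follows. □

We have no control over the coefficients of $P$, so we seek a distribution for which its degree is all that matters.

**Test Distribution.** Given $\Lambda>0$, let $H=LDL^T$. Here $L$ is unit lower triangular with standard normal entries below the diagonal, and $D$ is diagonal with *pivots* $d_i=s_ie^{\theta_i}$. The sign $s_i$ is uniform on $\{\pm1\}$, and $\theta_i$ is uniform on $[-i\Lambda,-(i-1)\Lambda]$. All of these variables are independent.

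By Sylvester's law, $s=(s_1,\dots,s_m)$ determines the inertia of $H$. The map $(L,D)\mapsto LDL^T$ has Jacobian

$$\prod_{i=1}^m|d_i|^{m-i}, \tag{3.1}$$

so on its support the density of $H$ is

$$\pi(H)\propto e^{-\|L\|_F^2/2}\prod_{i=1}^m|d_i|^{-(m-i+1)}. \tag{3.2}$$

We will measure vectors in the scaled coordinates $Rx$, where

$$R\triangleq|D|^{1/2}L^T,\qquad H=R^TSR,\qquad S\triangleq\operatorname{diag}(s).$$

To see why this distribution is useful, consider the first probe $x$. For $i\ne l$,

$$\frac{(Rx)_i^2}{(Rx)_l^2}=\left|\frac{d_i}{d_l}\right|\left(\frac{(L^Tx)_i}{(L^Tx)_l}\right)^2. \tag{3.3}$$

As a function of $d_i$, this is $|d_i|$ times the square of a rational function. The next lemma shows that such an expression cannot stay of moderate size over a long range of scales. One scaled coordinate of the probe must therefore dominate all the others.

**Lemma 2** *Let $g$ be a nonzero real rational function with at most $N\ge1$ complex zeros and poles, counted with multiplicity, and let $\beta>1$. Then the set*

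$$\{\theta\in\mathbb R:\ \beta^{-1}\le e^\theta g(e^\theta)^2\le\beta\}$$

*has Lebesgue measure at most a constant depending only on $N$ and $\beta$.*

*Proof* The derivative of $\log(e^\theta g(e^\theta)^2)$ is

$$1+2\sum_\zeta\pm\frac{e^\theta}{e^\theta-\zeta},$$

where the sum is over the zeros and poles. For each $\zeta\ne0$, remove the interval of radius $\log(8N+1)$ about $\log|\zeta|$. On what remains, each fraction is within $1/(8N)$ of $0$ or $1$. The derivative is then within $1/4$ of an odd integer, and so has modulus at least $1/2$. Each of the at most $N+1$ remaining intervals thus meets the set in measure at most $4\log\beta$. □

## 4 Analysis of adaptive algorithms

In this section $m$ and $q$ are fixed and $H$ has the Test Distribution. We let $\Lambda\to\infty$ along a sequence, with an arbitrary deterministic algorithm of budget $q$ for each $\Lambda$. Limits of random quantities are in probability. To say that $\xi\to0$ *on an event* $\mathcal E$ means that, for every $\epsilon>0$, the probability that $\mathcal E$ occurs while $\xi$ is undefined or exceeds $\epsilon$ in norm tends to zero. Subspaces are compared through their orthogonal projectors.

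*Stage $j$* is the state after $j$ queries, or the final state if the algorithm has stopped earlier. List the probes obtained up to this stage, discarding any that lies in the span of its predecessors. Orthogonalize the remaining probes $x_1,\dots,x_r$ with respect to $H$:

$$u_a=x_a-\sum_{b<a}\frac{u_b^THx_a}{u_b^THu_b}\,u_b .$$

The vectors $u_a$ and $Hu_a$ are determined by the transcript. Let $\iota_a$ be the first index at which $Ru_a$ has an entry of largest modulus. If every $u_a^THu_a$ is nonzero and the $\iota_a$ are distinct, we call $\iota=(\iota_1,\dots,\iota_r)$ the *record*. The record is used only in the analysis and need not be known to the algorithm.

**Alignment Condition.** A stage is *aligned* if its record exists with probability tending to one, and the largest angle between the lines spanned by $Ru_a$ and $e_{\iota_a}$, for $1\le a\le r$, tends to zero.

At an aligned stage, any pivot outside the record can be rescaled without changing the transcript, and almost without changing the distribution.

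**Lemma 3** *Consider an aligned stage. Fix a sequence $\iota$ and an index $i\notin\iota$, and let $\mathcal E$ be the set of matrices whose record at this stage is $\iota$. There are maps $T_\alpha$, with $T_\alpha H$ affine in $\alpha$ and $T_1H=H$, such that the following hold for each fixed $\alpha\ne0$.*

*(a) Almost surely, $T_\alpha H$ and $H$ have the same transcript up to this stage.*

*(b) On $\mathcal E$, the ratio $d_l(T_\alpha H)/d_l(H)$ tends to $\alpha$ if $l=i$, and to $1$ otherwise.*

*(c) Uniformly over Borel sets $\Phi\subset\mathbb S^m$,*

$$\Pr(H\in\mathcal E,\ T_\alpha H\in\Phi)-\Pr(H\in\mathcal E\cap\Phi)\to0.$$

*Proof* We first construct two nested subspaces. Let

$$\mathcal N_a=\{v:u_a^THv=0\},\qquad \mathcal N=\bigcap_{a=1}^r\mathcal N_a,$$

and let $\Pi_a$ be the projection onto $\mathcal N_a$ along $u_a$. Start from

$$\mathcal B^-=\operatorname{span}\{e_l:l<i\},\qquad \mathcal B=\operatorname{span}\{e_l:l\le i\}.$$

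For $a=1,\dots,r$ in turn, replace both subspaces by their images under $\Pi_a$ if $\iota_a>i$, and by their intersections with $\mathcal N_a$ if $\iota_a<i$. Since $\Pi_a$ preserves $\mathcal N_b$ for $b<a$, the final subspaces satisfy $\mathcal B^-\subset\mathcal B\subset\mathcal N$. They depend only on $\tau$ and on the fixed data $\iota$ and $i$.

On $\mathcal E$ we have

$$R\mathcal B^-\to\operatorname{span}\{e_l:l<i,\ l\notin\iota\},\qquad R\mathcal B\to\operatorname{span}\{e_l:l\le i,\ l\notin\iota\}. \tag{4.1}$$

To see this, note that the upper triangular matrix $R$ preserves the initial subspaces. By alignment, $R\mathcal N_a$ tends to $e_{\iota_a}^\perp$, and $R\Pi_aR^{-1}$ tends to the orthogonal projector onto it. If $\iota_a>i$, this projector fixes both current limit subspaces. If $\iota_a<i$, both contain $e_{\iota_a}$, so the intersections are transversal and pass to the limit. Induction on $a$ gives (4.1).

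Let $T_\alpha$ be the identity for transcripts on which the construction is undefined or $\dim\mathcal B\ne\dim\mathcal B^-+1$. On $\mathcal E$ these have probability tending to zero, so we consider only the other transcripts. For almost every $H\in\mathcal A_\tau$, the $H$-orthogonal complement of $\mathcal B^-$ in $\mathcal B$ is spanned by a vector $v$ with $v^THv\neq0$. Define

$$T_\alpha H=H+(\alpha-1)\frac{Hvv^TH}{v^THv}. \tag{4.2}$$

Because $v\in\mathcal N$, this matrix lies in $\mathcal A_\tau$.

We have $\mathbb R^m=\operatorname{span}\{u_a\}\oplus\mathcal N$, so restriction to $\mathcal N$ identifies $\mathcal A_\tau$ affinely with the symmetric forms on $\mathcal N$. Take a basis of $\mathcal N$, depending only on $\tau$, whose initial segments span $\mathcal B^-$ and $\mathcal B$. In the triangular factorization of the restricted form, (4.2) multiplies pivot number $\dim\mathcal B$ by $\alpha$ and changes nothing else. By (3.1), $T_\alpha$ is therefore a bijection of $\mathcal A_\tau$, up to null sets, with constant Jacobian $|\alpha|^w$, where

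$$w=\dim\mathcal N-\dim\mathcal B+1\in\{1,\dots,m\}.$$

Part (a) now follows from Lemma 1.

Next, normalize $v$ so that $\tilde v=Rv$ is a unit vector. The form $S$ is nondegenerate on the limit subspaces in (4.1), so the line spanned by $\tilde v$ tends to that spanned by $e_i$ on $\mathcal E$. Write

$$T_\alpha H=R^T\left[S+(\alpha-1)\frac{S\tilde v\tilde v^TS}{\tilde v^TS\tilde v}\right]R.$$

The bracket differs by $o(1)$ from the matrix $S_\alpha$ obtained by multiplying the $i$th diagonal entry of $S$ by $\alpha$. It thus factors as $\hat L\hat D\hat L^T$ with $\hat L\to I$ and $\hat D-S_\alpha\to0$. The factors of $T_\alpha H$ are then

$$L^+=L\,|D|^{1/2}\hat L|D|^{-1/2},\qquad D^+=|D|\hat D,\qquad R^+=|\hat D|^{1/2}\hat L^TR .$$

The second formula proves (b). The third, with (a) and alignment, shows that

$$\Pr(H\in\mathcal E,\ T_\alpha H\notin\mathcal E)\to0. \tag{4.3}$$

Since $|d_1|\ge\dots\ge|d_m|$, the diagonal similarity in the first formula does not enlarge any entry of $\hat L$. The law of $L$ is independent of $\Lambda$, so $L^+-L\to0$. Also, the distance from each $\theta_l$ to the ends of its interval tends to infinity. Hence (3.2) gives

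$$\frac{\pi(T_\alpha H)}{\pi(H)}\to|\alpha|^{-(m-i+1)}\quad\text{on }\mathcal E. \tag{4.4}$$

It remains to control the polynomial $P$ of Lemma 1. Let

$$J_\alpha=|\alpha|^w\,\frac{\pi(T_\alpha H)\,|P(T_\alpha H)|}{\pi(H)\,|P(H)|},$$

with $J_\alpha=1$ on the exceptional transcripts. A change of variables in each $\mathcal A_\tau$ yields

$$\mathbb E\big[J_\alpha\mathbf 1_\Phi(T_\alpha H)\big]\le\Pr(H\in\Phi) \tag{4.5}$$

for every $\Phi$. This is an inequality because the expectation extends only over points of positive density. In particular, $\mathbb E J_\alpha\le1$.

By (4.4), on $\mathcal E$ we have $J_\alpha=(1+o(1))|Q(\alpha)|$, where

$$Q(\alpha)\triangleq\alpha^{w-(m-i+1)}\frac{P(T_\alpha H)}{P(H)}=\sum_{l=-N}^NQ_l\alpha^l,\qquad N=(q+1)m,$$

and $Q(1)=1$. Fix $\beta>1$ and consider the $4N+2$ points $\alpha=a\beta^{\pm1}$, for $a=1,\dots,2N+1$. By Markov's inequality, the probability that $\mathcal E$ occurs and $|Q|>2\sqrt\beta$ at one of them is at most $(4N+2)/\sqrt\beta+o(1)$.

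On the rest of $\mathcal E$, interpolation of $a\mapsto Q(a\beta^{\pm1})$ at the fixed nodes $1,\dots,2N+1$ gives

$$|Q_l|\,\beta^{|l|}\le\gamma_1\sqrt\beta,$$

where $\gamma_1$ depends only on $N$. Since $\beta$ is arbitrary, $Q_l\to0$ on $\mathcal E$ for every $l\ne0$. As $Q(1)=1$, we conclude that $J_\alpha\to1$ on $\mathcal E$ for every fixed $\alpha\ne0$, including negative $\alpha$.

Applying (4.5) to $\mathcal E\cap\Phi$ and using (4.3), we obtain

$$\Pr(H\in\mathcal E\cap\Phi)\ge\Pr(H\in\mathcal E,\ T_\alpha H\in\Phi)-o(1)$$

uniformly in $\Phi$. The same inequality for the complement of $\Phi$ proves (c). □

This invariance allows the argument that follows (3.3) to be repeated after every query.

**Lemma 4** *Every stage is aligned.*

*Proof* Stage $0$ has no probes. Suppose that stage $j$ is aligned, and let $\tau$ be its transcript. There are finitely many possible records, so it suffices to work on the event $\mathcal E$ that the record at stage $j$ is a fixed sequence $\iota$.

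Given $\tau$, the next query is fixed. Its probes, if there are any, are rational functions on $\mathcal A_\tau$. Their degrees are bounded in terms of $m$ and $q$ by Cramer's rule, since the part of (2.1) that depends on $H$ has rank at most $qm$. The choice of discarded probes is therefore almost surely constant on $\mathcal A_\tau$. The new orthogonalized vectors, as long as they are defined, are also rational functions of bounded degree.

We treat these vectors in order, each on the event that the corresponding probe is present. Let $u$ be one of them, and suppose that its predecessors satisfy the Alignment Condition. Then $u$ is defined and nonzero except with probability $o(1)$. Put $\tilde u=Ru/\|Ru\|$. Since $u$ is $H$-orthogonal to each predecessor $u_a$,

$$\tilde u_{\iota_a}\to0. \tag{4.6}$$

Fix $i\notin\iota$, $l\ne i$, and $\beta>1$. Let $\Phi$ be the set of matrices for which $\beta^{-1}\le\tilde u_i^2/\tilde u_l^2\le\beta$. We claim that

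$$\Pr(\mathcal E\cap\Phi)\to0. \tag{4.7}$$

As in (3.3), the ratio equals $|d_i/d_l|\,g(H)^2$ with $g=(L^Tu)_i/(L^Tu)_l$. Transcripts for which the numerator or denominator vanishes identically on $\mathcal A_\tau$ contribute nothing to (4.7). For the others, $\alpha\mapsto g(T_\alpha H)$ is almost surely a nonzero rational function of bounded degree. By Lemma 3, for each fixed $\alpha>0$,

$$\Pr(\mathcal E\cap\Phi)\le\Pr\left(H\in\mathcal E,\ \frac1{2\beta}\le\alpha\left|\frac{d_i(H)}{d_l(H)}\right|g(T_\alpha H)^2\le2\beta\right)+o(1).$$

Set $\alpha=e^\theta$ and average over $\theta\in[0,\ell]$. Lemma 2, Fubini's theorem, and bounded convergence give

$$\limsup\Pr(\mathcal E\cap\Phi)\le\gamma_2/\ell,$$

with $\gamma_2$ independent of $\ell$. This proves (4.7).

By (4.6) and (4.7), the probability that two entries of $\tilde u$ exceed any fixed positive number in modulus tends to zero. Thus $\tilde u$ approaches a coordinate axis, which by (4.6) has not been used before. Moreover $|\tilde u^TS\tilde u|\to1$, so $u^THu\ne0$ except with probability $o(1)$. This completes both inductions. □

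We can now state precisely that a budget of $q$ exposes at most $q$ signs. For $\sigma\in\{\pm1\}^m$, let $\sigma^{(i)}$ denote $\sigma$ with its $i$th entry reversed.

**Lemma 5** *There is a function $\eta(\Lambda)\to0$, depending only on $m$ and $q$, with the following property. For every randomized algorithm with budget $q$, there is a random set $\mathcal I\subset\{1,\dots,m\}$ with $|\mathcal I|\le q$ such that the probabilities*

$$\omega(O,I,\sigma)\triangleq\Pr(\text{output}\in O,\ \mathcal I=I,\ s=\sigma)$$

*satisfy*

$$|\omega(O,I,\sigma)-\omega(O,I,\sigma^{(i)})|\le\eta(\Lambda)\quad\text{whenever } i\notin I. \tag{4.8}$$

*Proof* For a deterministic algorithm, let $\mathcal I$ be the set of indices in the final record, or the empty set if there is no record. By Lemma 4 we may apply Lemma 3 at the final stage, with $\alpha=-1$. On $\mathcal E$, except with probability $o(1)$, this map preserves the output and reverses exactly the $i$th sign. Summing Lemma 3(c) over the orderings $\iota$ of $I$ shows that the difference in (4.8) tends to zero, uniformly in $O$.

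The sequence of algorithms was arbitrary, so the convergence is uniform over deterministic algorithms. Averaging over the seed proves the general case. □

Our main result follows.

**Theorem 4.1** *Let $A\in\mathbb R^{t\times n}$ have full row rank and let $m=n-t\geq1$. Consider a randomized algorithm with budget $q$ whose inputs are all symmetric $W$ with nonsingular reduced Hessian $H$.*

*(a) If $q<m$, then for every $\epsilon>0$ there is an input on which the algorithm finds the sign of the determinant of (1.2) with probability at most $1/2+\epsilon$. Hence the least budget for finding the inertia with probability $2/3$ on every input is exactly $m$.*

*(b) Suppose that the algorithm decides whether $H$ is positive definite, with error probability at most $\delta<1/2$, whenever $H$ has at most one negative eigenvalue. Then*

$$q\ge\frac{1-2\delta}{1-\delta}\,m.$$

*(c) Suppose that, with probability at least $1-\delta$, the algorithm returns $u$ with $Au=0$ and $u^TWu<0$ whenever $H$ has exactly one negative eigenvalue. Then $q\ge(1-\delta)m-1$.*

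*Proof* Draw $H$ from the Test Distribution and define $W$ by (2.2).

For (a), the required sign is $(-1)^t\prod_is_i$. For each $I$ with $|I|\le q<m$, choose an index $i\notin I$. Reversing $\sigma_i$ exchanges correct and incorrect answers, so (4.8) bounds the average success probability by $1/2+o(1)$. Some input does no better than the average. The inertia determines this sign, and the matching upper bound was given in Sect. 2.

For (b) and (c), let $a(\sigma)$ be the probability of answering "positive definite" given $s=\sigma$, and let $\mathbf 1=(1,\dots,1)$. Every value of $\mathcal I$ omits at least $m-q$ indices. Summing (4.8) over $I$ and $i\notin I$ gives

$$\sum_{i=1}^ma(\mathbf 1^{(i)})\ge(m-q)\,a(\mathbf 1)-o(1). \tag{4.9}$$

In case (b), the limit of (4.9) yields $m\delta\ge(m-q)(1-\delta)$, as required.

In case (c), use one more product to check the returned vector, and answer "positive definite" unless the check succeeds. This test has budget $q+1$ and satisfies $a(\mathbf 1)=1$ and $a(\mathbf 1^{(i)})\le\delta$. Then (4.9) yields $m\delta\ge m-q-1$. □

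For the problem $\min\{\tfrac12x^TWx:Ax=0\}$, part (b) says that at least $m/2$ solves are needed to decide, with probability $2/3$, whether the origin is the unique minimizer or the problem is unbounded.

## 5 Bounded condition numbers

The preceding proof gives no useful bound on the condition number. We now construct a distribution with prescribed eigenvalues that hides one bit of the spectrum exactly. The argument is in the spirit of Fourier-analytic lower bounds for matrix problems in communication complexity [18]. Determinants like (5.3) below occur in the study of projections of orbital measures [15].

Fix nodes $\lambda_1<\dots<\lambda_{2p}$. For a set $J$ of indices, let $\Delta(\lambda_J)$ be the product of $\lambda_b-\lambda_a$ over $a<b$ in $J$. Choose $J\subset\{1,\dots,2p\}$ with $|J|=p$ according to

$$\Pr(J)\propto\Delta(\lambda_J)\,\Delta(\lambda_{J^c}). \tag{5.1}$$

With $U$ an independent Haar unitary matrix of order $p$, set

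$$G=U\operatorname{diag}(\lambda_J)U^*,\qquad H=\begin{bmatrix}\operatorname{Re}G&-\operatorname{Im}G\\ \operatorname{Im}G&\operatorname{Re}G\end{bmatrix},\qquad \chi(H)=(-1)^{\sum_{a\in J}a}.$$

Then $H\in\mathbb S^{2p}$ has the eigenvalues $\lambda_a$, $a\in J$, each with multiplicity two. Its law $\mu$ has compact support.

Let $\mathcal F_q$ be the set of functions $h(HX)P(H)$, where $X\in\mathbb R^{2p\times2q}$ is fixed, $h$ is continuous, and $P$ is a polynomial of degree at most $4pq$. We call a probability measure on the support of $\mu$ *$q$-balanced* if $\chi\psi$ has mean zero for every $\psi\in\mathcal F_q$.

**Lemma 6** *If $8q<p$, then $\mu$ is $q$-balanced.*

*Proof* Let $\Xi$ be Hermitian with distinct eigenvalues $\xi_1,\dots,\xi_p$. The Harish-Chandra–Itzykson–Zuber formula [12,13] states that

$$\mathbb E\big[e^{\mathrm i\operatorname{tr}(\Xi G)}\,\big|\,J\big]=\gamma_3\,\frac{\det[e^{\mathrm i\lambda_a\xi_b}]_{a\in J,\,b\le p}}{\Delta(\lambda_J)\,\Delta(\xi)}, \tag{5.2}$$

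where $\gamma_3$ depends only on $p$. By (5.1), (5.2), and Laplace expansion, the smooth function $F(\Xi)\triangleq\mathbb E[\chi\, e^{\mathrm i\operatorname{tr}(\Xi G)}]$ is a constant multiple of

$$\frac1{\Delta(\xi)}\det\big[\,e^{\mathrm i\lambda_a\xi_1}\ \cdots\ e^{\mathrm i\lambda_a\xi_p}\ \ 1\ \ \lambda_a\ \cdots\ \lambda_a^{p-1}\big]_{a=1}^{2p}. \tag{5.3}$$

Use the last $p$ columns to subtract from each exponential its Taylor polynomial of degree $p-1$. This extracts a factor $\xi_b^p$ from column $b$. The remaining determinant is entire and antisymmetric in $\xi$, so its quotient by $\Delta(\xi)$ is entire. By continuity, $F(\Xi)=O(|\det\Xi|^p)$ on bounded sets.

If $\Xi_0$ has rank at most $4q$, then $\det\Xi=O(\|\Xi-\Xi_0\|^{p-4q})$ near $\Xi_0$. All derivatives of $F$ of order less than $p(p-4q)$ therefore vanish at $\Xi_0$. Since $4pq<p(p-4q)$, we obtain

$$\mathbb E\big[\chi\, e^{\mathrm i\operatorname{tr}(\Xi_0G)}P(H)\big]=0\quad\text{whenever }\deg P\le4pq. \tag{5.4}$$

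Identifying $\mathbb R^{2p}$ with $\mathbb C^p$, we have $v^THx=\tfrac12\operatorname{tr}((xv^*+vx^*)G)$. Every real linear function of $HX$ thus has the form $\operatorname{tr}(\Xi_0G)$ with $\Xi_0$ Hermitian of rank at most $4q$. By the Stone–Weierstrass theorem, $h$ is a uniform limit on compact sets of linear combinations of the corresponding exponentials. The result follows from (5.4). □

Balance is preserved by a solve, at the expense of its cost.

**Lemma 7** *Suppose that the law of $H$ is $q$-balanced and that a fixed query of cost $k\le q$ is made. Then the conditional law of $H$ given the response is almost surely $(q-k)$-balanced.*

*Proof* Enlarge the system as in Lemma 1, so that $z$ is the whole response. Let $\varphi$ be bounded and continuous, and let $g_\epsilon$ be the centered Gaussian density with covariance $\epsilon^2I$. Define

$$\varphi_\epsilon(H)=\iint\varphi(z)\,g_\epsilon(M(H)z-b)\,g_1(M(H)z')\,(\det M(H))^2\,dz\,dz'.$$

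If $M(H)$ is singular, this is zero. Otherwise, two linear changes of variables show that it is the mean of $\varphi(M(H)^{-1}(b+\epsilon\xi))$ for a standard normal vector $\xi$. In both cases the integral of the absolute value is at most $\|\varphi\|_\infty$.

For fixed $z$ and $z'$, the Gaussian factors depend on $H$ only through its products with the $2k$ vectors $V_jz$ and $V_jz'$. The squared determinant has degree at most $4pk$. Hence, for $\psi\in\mathcal F_{q-k}$, the product of $\psi$ and the integrand belongs to $\mathcal F_q$. Fubini's theorem gives $\mathbb E[\chi\psi\varphi_\epsilon]=0$, and letting $\epsilon\to0$ yields

$$\mathbb E\big[\chi\,\psi\,\varphi(z(H))\,\mathbf 1_{\{\det M(H)\ne0\}}\big]=0.$$

Taking $\varphi=1$ and using $\mathbb E[\chi\psi]=0$ gives the corresponding identity on the singular event. Thus $\chi\psi$ has conditional mean zero, almost surely. The set $\mathcal F_{q-k}$ is separable in the uniform norm on the compact support, so this holds for all $\psi$ simultaneously. □

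Two choices of nodes now give the following bounds.

**Theorem 5.1** *Let $A$ and $m$ be as in Theorem 4.1, and let $p$ be a positive integer with $2p\le m$. A randomized algorithm must have budget $q\ge p/8$ in each of the following cases.*

*(a) It finds the inertia of (1.2) with probability at least $2/3$ whenever the eigenvalues of $H$ have moduli in $[1,\kappa]$, where $\kappa\ge(1+40p)^{p-1}$.*

*(b) It finds $\log\det H$ to within $\epsilon>0$ with probability greater than $1/2$ whenever the eigenvalues of $H$ lie in $[1,\kappa]$, where $2p\epsilon<\log\kappa$.*

*Proof* By padding with an identity block and using (2.2), we may take $m=2p$ and draw $H$ from $\mu$. Suppose that $8q<p$. For each value of the seed, Lemmas 6 and 7 show that the final conditional law is $0$-balanced; that is, $\mathbb E[\chi\mid\tau]=0$. Every prediction of $\chi$ is therefore correct with probability exactly $1/2$.

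For (b), take $\lambda_a=\rho^{a-1}$ with $\rho=\kappa^{1/(2p)}$. Then

$$\log\det H=2\log\rho\,\sum_{a\in J}(a-1).$$

Since $\epsilon<\log\rho$, a successful estimate determines $\chi$, which is a contradiction.

For (a), take the nodes $\pm\rho^{j-1}$, $j=1,\dots,p$, with $\rho=1+40p$. Call $j$ the *level* of these two nodes, and call $J$ *regular* if it contains exactly one node of each level. The two indices at each level have opposite parity. So, for regular $J$ and up to a fixed sign, $\chi=(-1)^\nu$, where $2\nu$ is the number of negative eigenvalues of $H$. It suffices to show that $J$ is regular with probability at least $9/10$, for then the algorithm predicts $\chi$ with probability at least $3/5$.

Let $j+h_j$ be the number of nodes of $J$ at levels up to $j$. Thus $J$ is regular exactly when $h=(h_1,\dots,h_{p-1})$ vanishes. The weight (5.1) is a product of distances over the pairs of nodes that lie both in $J$ or both in $J^c$. The number of these pairs within the first $j$ levels is

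$$\binom{j+h_j}2+\binom{j-h_j}2=j(j-1)+h_j^2. \tag{5.5}$$

Two nodes at levels $i<j$ are at distance $\rho^{j-1}(1\pm\rho^{i-j})$, and the two nodes at level $j$ are at distance $2\rho^{j-1}$. By (5.5), the total exponent in the factors $\rho^{j-1}$ is a constant minus $\sum_jh_j^2$. The product of the factors $1\pm\rho^{i-j}$ has logarithm at most $8p/(\rho-1)=1/5$ in modulus.

Now sum the weights over all $J$ with a given $h$. Each level contributes a factor $2$, from the distance if its two nodes are on the same side, and from the two possible choices otherwise. Consequently,

$$\frac{\Pr(h\ne0)}{\Pr(h=0)}\le e^{2/5}\sum_{h\ne0}\rho^{-\sum_jh_j^2}\le e^{2/5}\left[\Big(1+\frac2{\rho-1}\Big)^{p}-1\right]\le e^{2/5}\big(e^{1/20}-1\big)<\frac1{10}.$$

This completes the proof. □

Taking the largest admissible $p$ gives the orders stated in the abstract.

## 6 Final remarks

We have shown that, in the worst case, a linear solver offers no shortcut to the inertia of a primal–dual matrix: reading the reduced Hessian column by column is optimal. Testing the second-order sufficient condition costs a fixed fraction of the same amount. The bounds also apply to algorithms that must work with any solver meeting a residual tolerance, since an exact solver is one such solver. They do not apply to algorithms that inspect the entries of $W$ directly or exploit known structure in it.

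Some growth of the condition number is necessary in Theorem 4.1(b). Suppose that the eigenvalues of $H$ have moduli in $[1,\kappa]$. For $\zeta>0$, the function $(\lambda-\zeta)/(\lambda+\zeta)$ has modulus less than $1$ for $\lambda>0$, and at least $3$ on $[-2\zeta,-\zeta/2]$. Applying $O(\log m)$ power iterations from a random vector, for each of $O(\log\kappa)$ dyadic shifts $\zeta$, therefore tests definiteness. Our results thus do not exclude efficient inertia-free tests with a curvature tolerance. They show that the cost of such a test cannot be both sublinear in $m$ and independent of the tolerance.

Two quantitative questions remain open here. We have not determined the exact dependence on $\kappa$ of the definiteness test under arbitrary modifications. Nor have we determined the cost of the full inertia for well-conditioned matrices when every query has cost one.
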